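# Aggregation of Imitation Dynamics on Large-Scale Weighted Networks: An Exact Criterion and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wu showed that networked best-response dynamics can be aggregated for all games exactly along equitable partitions, in which the players of a class divide their edge weight among the classes in the same proportions. They named unconditional imitation as a rule beyond their method. We determine how far aggregation extends to this rule on connected networks, with weighted average payoffs and ties broken by strategy priority. A partition is a backward equivalence for all games if and only if a convex hull condition holds. Every equitable partition satisfies it, and so do others. On networks of maximum degree at most $\Delta\ge5$, testing all games with $\lceil\Delta/2\rceil+1$ strategies suffices, and this number is optimal. With high probability, the random network $G(n,1/2)$ has no nontrivial equitable partition. It nevertheless has backward equivalences for imitation with any number of classes up to $n^{1/4}/\ln n$, whose class-constant profiles reach consensus in one step. The exponent is sharp: apart from the partition into singletons, every backward equivalence has $O(n^{1/4}\sqrt{\ln n})$ classes.

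**Key Words:** Aggregation, backward equivalence, imitation, convex hulls, random graphs, weighted networks.

## 1 Introduction

Under unconditional imitation, every player copies the most successful member of its neighborhood. The rule goes back to the spatial games of Nowak and May [2] and has been studied as a discrete dynamical system on general graphs [3,4]. With $n$ players and $k$ strategies there are $k^n$ profiles, so an exact analysis of a large network needs some reduction.

Backward equivalence provides one by merging players who remain equal whenever they start equal. It has been used for replicator equations on networks [5] and for given Boolean networks [6], and it corresponds to robust synchrony in coupled cell systems [7]. For the myopic best response rule, Wang and Wu [1, Theorem 4.1] showed that a partition has this property for all games exactly when it is equitable after normalizing by the weighted degrees. Their conclusion states that the method does not apply to unconditional imitation, since that rule uses information from distance two. To our knowledge, no structural criterion for this rule was known.

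This paper gives such a criterion and finds its limits. We use the weighted average payoffs and the strategy priority of [1] throughout. There are three contributions.

1. On a connected network, a partition can be aggregated for all games if and only if it satisfies a convex hull condition (Theorem 4.2). The condition of [1] remains sufficient but is no longer necessary.
2. For maximum degree at most $\Delta\ge5$, exactly $\lceil\Delta/2\rceil+1$ strategies are needed in the worst case to detect that a partition cannot be aggregated (Theorem 4.5). For best response, two always suffice.
3. On almost every unweighted network, the condition of [1] admits no nontrivial partition, while the largest nontrivial backward equivalence for imitation has $n^{1/4+o(1)}$ classes (Theorem 5.1). This requires both a construction and a matching impossibility proof.

Several ideas have precedents. The requirement that equivalent players meet the same classes is a form of regular equivalence [8], whose existence in large graphs was studied in [9]. Comparing convex hulls of distributions over classes is familiar from probabilistic bisimulation [10]. That $G(n,1/2)$ has no nontrivial *unnormalized* equitable partition follows from [11]; that argument starts from differences between degrees, which normalization removes. Our construction uses two tools from discrepancy theory: rounding at a vertex of a polytope [12], and the second moment method for random matrices [13,14].

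Section 2 lists notation and standard estimates, and Section 3 formulates the problem. Section 4 gives the criterion, Section 5 treats random networks, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

We use the following notation.

- $[a:b]$ is the set of integers from $a$ to $b$, and $\delta_\gamma$ is the $\gamma$-th unit vector.
- $|\cdot|$ denotes cardinality or Euclidean norm.
- $\operatorname{conv}$, $\operatorname{cone}$ and $\operatorname{aff}$ denote convex, conic and affine hulls.
- $G(n,1/2)$ contains each possible edge independently with probability $1/2$, with weight one.
- $L=\ln n$, and "w.h.p." means with probability tending to one as $n\to\infty$.

**Lemma 2.1** (standard estimates).

(a) [15] Let $X$ be a sum of $r$ independent $[0,1]$-valued variables, or the number of marked elements in a uniform $r$-subset of a finite set. Then $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2r/8}$ and $\mathbb P(|X-\mathbb EX|\ge t)\le2e^{-2t^2/r}$.

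(b) Suppose $\mathbb Ee^{\lambda Z}\le e^{v\lambda^2/2}$ for all real $\lambda$. Then $\mathbb P(Z\ge t)\le e^{-t^2/(2v)}$ for $t\ge0$, and $\mathbb Ee^{\lambda Z^2}\le(1-2\lambda v)^{-1/2}$ for $0\le\lambda<1/(2v)$.

(c) (Hanson–Wright [16]) Let $Z\in\mathbb R^m$ have independent coordinates of mean $0$ and variance $1$, each satisfying (b) with $v=1$. If $Q$ is an orthogonal projection of rank at least $m/2$, then $\mathbb P(|QZ|^2\le m/4)\le2e^{-c_0m}$ for an absolute $c_0>0$.

(d) (Stirling) If $L^2=o(\nu)$, $\nu/4\le r\le2\nu$ and $|x-r/2|=O(\sqrt{\nu L})$, then
$$\mathrm b_r(x):=2^{-r}\binom rx=\big(1+O(L^2/\nu)\big)\sqrt{\frac2{\pi r}}\;e^{-2(x-r/2)^2/r}.$$

## 3 Problem formulation

**Definition 3.1.** A weighted networked game under imitation consists of the following.

(i) A connected network on $V=[1:n]$, $n\ge2$, with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. We write $d_i=\sum_la_{li}$, $N(i)=\{l:a_{li}>0\}$ and $N[i]=N(i)\cup\{i\}$. The degree of $i$ is $|N(i)|$.

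(ii) A real $k\times k$ payoff matrix $(c_{pq})$. At a profile $x\in[1:k]^n$, player $i$ earns $p_i(x)=\sum_l(a_{li}/d_i)\,c_{x_ix_l}$.

(iii) The synchronous updating rule
$$x_i(t+1)=\min\Big\{x_l(t):\ l\in N[i],\ p_l(x(t))=\max_{j\in N[i]}p_j(x(t))\Big\}.\tag{1}$$

**Definition 3.2.** Let $\mathcal H=\{H_1,\dots,H_M\}$ be a partition of $V$. It is *nontrivial* if $1<M<n$. The *share vector* $w_i\in\mathbb R^M$ of player $i$ has coordinates
$$w_i(\beta)=\frac1{d_i}\sum_{l\in H_\beta}a_{li}.$$
The partition is *equitable* if $w_i=w_j$ whenever $i$ and $j$ are in the same class. This is condition ii) of [1, Theorem 4.1]. Classes $\alpha,\beta$ are *linked* if $\alpha=\beta$ or some edge joins $H_\alpha$ to $H_\beta$.

**Definition 3.3.** A profile is *class-constant* if it is constant on each class. The partition is *$k$-invariant* if, for every $k\times k$ payoff matrix, (1) maps class-constant profiles to class-constant profiles. It is a *backward equivalence* if it is $k$-invariant for every $k$.

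Unused strategies never appear under (1), so $(k+1)$-invariance implies $k$-invariance. On class-constant profiles, a backward equivalence replaces the $k^n\times k^n$ profile transition matrix by a $k^M\times k^M$ one.

**Question:** Which partitions are backward equivalences for imitation, and how many classes can they have in a typical large network?

## 4 Dimension reduction of imitation dynamics via backward equivalence

### 4.1 Backward equivalence

We attach polytopes to the classes:
$$K_\beta=\operatorname{conv}\{w_l:l\in H_\beta\},\qquad K_\beta(i)=\operatorname{conv}\{w_l:l\in N[i]\cap H_\beta\}.$$
Thus $K_\beta(i)\subseteq K_\beta$ is the part that player $i$ observes. The next lemma describes what games with $k$ strategies can detect.

**Lemma 4.1.** Let $M,k\ge2$, let $\mathcal H$ be $k$-invariant, and let $\alpha,\beta$ be linked.

(a) For every $i\in H_\alpha$, the set $N[i]$ meets $H_\beta$.

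(b) Suppose $\varphi\in\mathbb R^M$ takes at most $k-1$ values on the classes that are linked to $\beta$ and different from $\beta$. Then $\max_{w\in K_\beta(i)}\langle\varphi,w\rangle$ is the same for all $i\in H_\alpha$.

(c) If $K_\beta(i)$ is the same for all $i\in H_\alpha$, then it equals $K_\beta$.

**Proof:** (a) Let $H_\beta$ play $1$ and all other players play $2$. Let strategy $1$ always earn $1$ and the other strategies earn $0$. Player $i$ then adopts $1$ exactly when $N[i]$ meets $H_\beta$. Some member of $H_\alpha$ does so, hence all do.

(b) Give $H_\beta$ strategy $1$. Give the other classes linked to $\beta$ strategies in $[2:k]$, one strategy for each value of $\varphi$. The remaining classes play $2$. Choose the first row of the payoff matrix so that every $l\in H_\beta$ earns $\langle\varphi,w_l\rangle$, and set all entries of the other rows equal to $\tau$.

By connectivity and (a), every closed neighborhood contains a player outside $H_\beta$, who earns $\tau$. If two members of $H_\alpha$ had different maxima, a value of $\tau$ strictly between them would make exactly one of the two adopt strategy $1$.

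(c) By (a) with $\alpha,\beta$ exchanged, every $l\in H_\beta$ lies in $N[i]$ for some $i\in H_\alpha$. □

**Theorem 4.2.** $\mathcal H$ is a backward equivalence if and only if
$$K_\beta(i)=K_\beta\quad\text{for all linked }\alpha,\beta\text{ and all }i\in H_\alpha.\tag{2}$$
In that case the strategies $y_\alpha$ of the classes evolve by
$$y_\alpha(t+1)=\min\Big\{y_\beta(t):\ \beta\text{ maximizes }P_\beta(y(t))\text{ among the classes linked to }\alpha\Big\},\tag{3}$$
where $P_\beta(y)=\max_{w\in K_\beta}\sum_\gamma c_{y_\beta y_\gamma}w(\gamma)$.

**Proof:** (Sufficiency) At a class-constant profile, player $l\in H_\beta$ earns $\sum_\gamma c_{y_\beta y_\gamma}w_l(\gamma)$, which is linear in $w_l$. Let $i\in H_\alpha$. By (2), $N[i]$ meets exactly the classes linked to $\alpha$, and the best payoff in $N[i]\cap H_\beta$ is $P_\beta(y)$. So (1) becomes (3), which depends on $i$ only through $\alpha$.

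(Necessity) The case $M=1$ is trivial. Otherwise take $k=M$, so that Lemma 4.1(b) applies to every $\varphi$. The polytopes $K_\beta(i)$, $i\in H_\alpha$, then have the same support function and coincide. Lemma 4.1(c) gives (2). □

Condition (2) says that each vertex of $K_\beta$ is observed by every player of every class linked to $\beta$. For rational weights it can be checked in polynomial time by linear programming.

**Corollary 4.3.** Every equitable partition is a backward equivalence for imitation.

**Proof:** Each $K_\beta$ is a point. If $\alpha\ne\beta$ are linked, then $w_i(\beta)$ is positive for one $i\in H_\alpha$ and hence for all. So (2) holds. □

The following example shows that the gain over equitable partitions can be unbounded.

**Example 4.4.** Let $n=3r$ with $r\ge2$, and let all edges have weight one. Take an independent set $H_1=\{u_1,\dots,u_r\}$, a clique $H_2=\{v_1,\dots,v_r,v'_2,\dots,v'_r\}$ and $H_3=\{z\}$. Join $v_j$ to $u_j$, join $v'_j$ to $u_1,\dots,u_j$, and join $z$ to all of $H_2$.

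Both $K_1$ and $K_3$ are points. A member of $H_2$ with $j$ neighbors in $H_1$ has share vector $(j,2r-2,1)/(j+2r-1)$. Hence $K_2$ is a segment, with one endpoint attained by all the $v_j$ and the other by $v'_r$. Every player observes both endpoints, and (2) holds. The aggregated system has $k^3$ profiles.

Now let $H_1$ play $1$ and all other players play $2$. An equitable partition on whose classes this profile is constant must isolate $z$ and each $v'_j$, because their shares of $H_1$ differ from all others in $H_2\cup H_3$. It must then isolate $u_j$ and $v_j$ for $j\ge3$. So it has at least $n-2$ classes.

The dynamics need not end in consensus. For $c_{22}=1$, $c_{21}=0$ and $c_{11}=c_{12}=1-1/(4r)$, this profile has $(P_1,P_2,P_3)=(1-\frac1{4r},1-\frac1{2r},1)$ and is a fixed point of (3).

### 4.2 The number of strategies

Under best response, a difference between two shares is detected by a two-strategy game whose threshold lies between them. Under imitation, the number of strategies needed grows with the degree.

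**Theorem 4.5.** Let $\Delta\ge5$ and $k=\lceil\Delta/2\rceil+1$.

(i) On a connected weighted network of maximum degree at most $\Delta$, every $k$-invariant partition is a backward equivalence.

(ii) Some such network has a $(k-1)$-invariant partition that is not a backward equivalence.

The proof is in Appendix A. The factor $1/2$ comes from a trade-off. A class linked to few others has share vectors with few nonzero coordinates. A class linked to many others has few internal edges per player, so its polytope has few vertices. For (ii), we hide a vertex of a polytope from every game in which two classes share a strategy.

## 5 Efficacy of aggregation on random networks

An aggregated system with $M$ classes describes $k^M$ initial profiles. We determine the possible values of $M$ on almost all networks, up to logarithmic factors.

**Theorem 5.1.** There is an absolute constant $C$ such that $G(n,1/2)$ w.h.p. has the following properties.

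(i) For every $M\le n^{1/4}/\ln n$, it has a backward equivalence with exactly $M$ classes, all pairwise linked.

(ii) Every backward equivalence with $M<n$ classes satisfies $M\le Cn^{1/4}\sqrt{\ln n}$.

(iii) It has no nontrivial equitable partition.

Part (i) is proved in Appendix B, and parts (ii) and (iii) in Appendix C. We outline where the exponent comes from.

For (i), we choose the partition so that all share vectors lie in one simplex. Each corner of the simplex is attained *exactly*, in every class, by a dominating set of $O(\ln n)$ players. To enclose the fluctuations of the other players, the corners must lie about $M$ standard deviations from the center. There are about $M^2$ such dominating sets, so the total squared displacement is about $M^4$. Up to logarithms, the choice of a partition can supply a displacement of order $n$.

For (ii), consider classes of size about $h$. If there are many more than $h^{1/3}$ of them, some polytope has a vertex attained by a single player, and (2) fails. There are also at most $n/h$ such classes. The two bounds meet at $n^{1/4}$.

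**Remark 5.2.** When all classes are pairwise linked, (3) gives every class the same strategy. The partitions in (i) therefore describe $k^M$ profiles from which every game reaches consensus in one step. They do not exhibit the coexistence seen in Example 4.4. Part (ii) makes no assumption on links or class sizes.

## 6 Conclusion

With weighted average payoffs and strategy priority, the use of information from distance two does not prevent aggregation. Imitation can be aggregated along every partition allowed in [1], and in general exactly along those satisfying (2). On $G(n,1/2)$ this gives nontrivial partitions where the criterion of [1] gives none, but the number of classes stops at $n^{1/4+o(1)}$.

The bounds in Theorem 5.1 differ by a factor of order $(\ln n)^{3/2}$, which we have not closed. Accumulated payoffs and external control players are not treated here.

## Appendix

### A. Proof of Theorem 4.5

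**Part (i).** We first record a consequence of Carathéodory's theorem.

(∗) Let $\varphi\in\mathbb R^M$, and let $u_1,\dots,u_r$ each have coordinate sum zero. Then some $\psi$ taking at most $r+1$ values satisfies $\langle\psi,u_j\rangle=\langle\varphi,u_j\rangle$ for all $j$.

Indeed, $\varphi$ is a constant plus a nonnegative combination of the indicators of its upper level sets. By the conic Carathéodory theorem in $\mathbb R^r$, at most $r$ of these indicators suffice to reproduce the $r$ inner products. The sets are nested, so the resulting combination takes at most $r+1$ values.

Assume $M\ge2$ and fix $\beta$. Let $q$ be the number of classes other than $\beta$ that are linked to $\beta$. If $q\le k-1$, then Lemma 4.1(b) applies to every $\varphi$, and (2) holds for this $\beta$. So let $q\ge k$. By Lemma 4.1(a), every $i\in H_\beta$ satisfies
$$|N[i]\cap H_\beta|\le\Delta+1-q\le\lfloor\Delta/2\rfloor\le k-1.\tag{4}$$

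*Step 1: the polytopes $K_\beta(i)$, $i\in H_\beta$, coincide.* Otherwise there are two of them, $K$ and $K'$, and a vertex $v$ of $K$ outside $K'$. Let $v_1,\dots,v_r$ be the vertices of $K'$, and choose $\varphi$ with $\langle\varphi,v-v_j\rangle>0$ for all $j$. If $r\le k-2$, then (∗) contradicts Lemma 4.1(b). Hence $r=k-1$, and (4) forces $q=k$.

Let $\gamma,\gamma'$ be two of these $k$ linked classes. Lemma 4.1(b) applies to every $\varphi$ with $\varphi_\gamma=\varphi_{\gamma'}$. So $K$ and $K'$ have the same image under the projection along $\delta_\gamma-\delta_{\gamma'}$. In particular, the line through $v$ in this direction meets $K'$, at a point other than $v$.

These directions span a space of dimension $k-1$, so the $k$ points $v,v_1,\dots,v_{k-1}$ are affinely independent. Thus $K'$ is a simplex, and none of the lines is parallel to $\operatorname{aff}K'$. Each common projected image is therefore a simplex with $k-1$ vertices.

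By (4), $K$ has at most $k-1$ vertices, so all of them project to vertices of the image. Each of the $\binom k2$ lines consequently meets $K'$ in a vertex. The lines intersect only at $v$, which gives $\binom k2\le k-1$, a contradiction.

*Step 2: the other classes.* By Step 1, Lemma 4.1(c) and (4), $K_\beta$ has dimension at most $k-2$. Apply (∗) to a basis of its direction space. It shows that every $\varphi$ agrees on $K_\beta$, up to an additive constant, with some $\psi$ taking at most $k-1$ values. So the conclusion of Lemma 4.1(b) holds for every $\varphi$ and every $\alpha$ linked to $\beta$. Lemma 4.1(c) gives (2). □

**Part (ii).** Put $m=k-1\ge3$, so that $2m-1\le\Delta$. Define $y\in\mathbb R^m$ by $y_e=1+e/m$ for $e<m$ and $y_m=-\sum_{e<m}y_e$. Its coordinates are distinct. Let
$$\Pi=\Big\{x\in\mathbb R^m:\ \sum_ex_e=1,\ \langle y,x\rangle=0\Big\},\qquad \bar x=(1/m,\dots,1/m).$$
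In $\Pi$, choose an $(m-2)$-dimensional simplex $P$ with centroid $\bar x$ whose vertices $\pi_1,\dots,\pi_{m-1}$ have positive coordinates. Let $\zeta=\delta_2-\delta_1$, so that $\langle y,\zeta\rangle>0$. For $g=1,2$ put
$$\xi_g=\bar x+g\varepsilon\zeta,\qquad\mu_g=1/g,\qquad\lambda_g=(m-\mu_g)/(m-1).$$
We will choose $R$ large and then $\varepsilon>0$ small.

For $g=1,2$, take a complete graph on inner players $v^g_1,\dots,v^g_{m-1},z^g$ and outer players $o^g_1,\dots,o^g_m$, with these weights.

| Edge | Weight |
|---|---|
| $v^g_jo^g_e$ | $\lambda_g\pi_j(e)$ |
| $z^go^g_e$ | $\mu_g\xi_g(e)$ |
| $z^gv^g_j$ | $\mu_g/(m-1)$ |
| $v^g_jv^g_{j'}$ | $\big(\lambda_g-\mu_g/(m-1)\big)/(m-2)$ |
| $o^g_eo^g_f$, with $e,f<m$ | $R^2$ |
| $o^g_eo^g_m$, with $e<m$ | $R$ |

Replace the edges $o^1_1o^1_2$ and $o^2_1o^2_2$ by $o^1_1o^2_2$ and $o^2_1o^1_2$, with the same weight. The network is connected and every degree is $2m-1$. Let $H_0$ consist of all inner players, and let $H_e=\{o^1_e,o^2_e\}$.

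Write $\hat x=(1/2,x/2)\in\mathbb R^{m+1}$. The share vector of $v^g_j$ is $\hat\pi_j$, and that of $z^g$ is $\hat\xi_g$. The total weight from $o^g_e$ to $H_0$ is $1+\varepsilon\zeta(e)$ for both values of $g$. So the two members of $H_e$ have a common share vector $u_e$.

Since $\langle y,\xi_2\rangle>\langle y,\xi_1\rangle>0$ and $P\subset\Pi$, we have $\hat\xi_2\notin K_0(z^1)$. Thus (2) fails.

To prove $m$-invariance, consider any game with $m$ strategies and any class-constant profile. Two of the $m+1$ classes share a strategy. Let $\varphi$ be the vector for which the members of $H_0$ earn $\langle\varphi,w_l\rangle$. We claim that $z^g$ earns no more than some $v^g_j$, or no more than the members of some $H_e$ that uses the strategy of $H_0$.

*Case 1: $H_e$ and $H_f$ share a strategy, with $e,f\ge1$.* Then $\varphi_e=\varphi_f$. As $y_e\ne y_f$, we can move $\xi_g$ by $O(\varepsilon)$ along $\delta_e-\delta_f$ into $\Pi$. For small $\varepsilon$ the resulting point is in $P$, and the move does not change the payoff. The claim follows.

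*Case 2: $H_0$ and $H_e$ share a strategy.* Then $\varphi_0=\varphi_e$, and the members of $H_e$ earn $\langle\varphi,u_e\rangle=\langle\varphi,\hat x^e\rangle$, where
$$x^e=2\big(u_e(1),\dots,u_e(m)\big)+\big(2u_e(0)-1\big)\delta_e.$$
The coordinates of $x^e$ sum to one. As $R\to\infty$, uniformly for small $\varepsilon$, the number $\langle y,x^e\rangle$ tends to $2\bar y-y_e$. Here $\bar y$ is the mean of the $y_f$ with $f<m$ and $f\ne e$. The limit is positive, because $\bar y>1$ and $y_e<2$.

Fix a large $R$. Then $\xi_g=\theta x^e+(1-\theta)x'$, where $0<\theta=O(\varepsilon)$ and $x'\in\Pi$ is within $O(\varepsilon)$ of $\bar x$. For small $\varepsilon$ we have $x'\in P$, and the claim follows.

Every closed neighborhood consists of the inner players of one copy and one member of each $H_e$, $e\ge1$. By the claim, deleting $z^g$ from it does not change the outcome of (1). After this deletion, all closed neighborhoods contain the same pairs of strategy and payoff. So all players adopt the same strategy, and the partition is $m$-invariant. □

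### B. Proof of Theorem 5.1(i)

By Remark 5.2, every coarsening of a backward equivalence with pairwise linked classes is again one. It therefore suffices to construct $m+1$ classes, where
$$m=\lfloor n^{1/4}/L\rfloor,\qquad\nu=\lfloor n/(8m)\rfloor,\qquad t=\lceil3L\rceil,\qquad s=2t(m+1)^2.$$
Note that $\nu=\Theta(n^{3/4}L)$ and $s=\Theta(n^{1/2}/L)$.

Fix disjoint blocks $B_\alpha,B'_\alpha$ for $\alpha\in[1:m]$, each of size $2\nu$. Let $B$ be their union, and split $W=V\setminus B$ into nearly equal parts $W_1,W_2$. The first lemma achieves large displacements approximately, and the second removes the remaining error.

**Lemma B.1.** W.h.p. the following holds for every $\alpha$, every $s$-set $S\subseteq W$ and every $y\in\mathbb R^S$ with $|y|\le\nu/64$. There is $T\subseteq B_\alpha$ such that $\big||T|-\nu\big|\le2\sqrt{sL}$ and
$$\Big||N(v)\cap T|-\tfrac12|N(v)\cap B_\alpha|-y_v\Big|\le2\sqrt{sL}\qquad(v\in S).$$

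**Proof:** Let $\Xi$ be the $(s+1)\times2\nu$ matrix consisting of a row of ones and the rows $(2a_{vu}-1)_{u\in B_\alpha}$ for $v\in S$. Fix a unit vector $\theta$. The coordinates of $\Xi^T\theta$ are independent, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, each has absolute value at least $1/2$ with probability at least $3/16$. Lemma 2.1(a) gives $\|\Xi^T\theta\|_1\ge\nu/8$, except with probability $2e^{-\nu/64}$.

The map $\theta\mapsto\|\Xi^T\theta\|_1$ is $2\nu\sqrt{s+1}$-Lipschitz. Take a net of the unit sphere of mesh $1/(32\sqrt{s+1})$. The net points, the sets $S$ and the indices $\alpha$ give $e^{O(sL)}=e^{o(\nu)}$ choices in all. So w.h.p. $\|\Xi^T\theta\|_1\ge\nu|\theta|/16$ for all $\theta$, $S$ and $\alpha$.

This norm is the support function of $\Xi[-1,1]^{2\nu}$, which therefore contains the ball of radius $\nu/16$. Solve $\Xi x=(0,4y)$ in the cube and put $z_u=(1+x_u)/2\in[0,1]$. Then
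$$\sum_uz_u=\nu,\qquad\sum_ua_{vu}z_u=\tfrac12|N(v)\cap B_\alpha|+y_v\quad(v\in S).$$
A vertex of the polytope of such $z$ has at most $s+1$ fractional coordinates. Round these independently, preserving their means. By Lemma 2.1(a), with positive probability all $s+1$ sums change by at most $2\sqrt{sL}$. □

**Lemma B.2.** Let $R_1,\dots,R_s$ be independent uniform subsets of a $2\nu$-set, of prescribed sizes $r_v=\nu+O(\sqrt{\nu L})$. Let $b_v$ be integers with $|b_v-r_v/2|\le2\sqrt{sL}$. With probability $1-O(n^{-1/4})$, some $\nu$-set $T$ satisfies $|T\cap R_v|=b_v$ for all $v$.

**Proof:** Let $J$ count these sets $T$, and put $\kappa_v=r_v-2b_v$. Consider one index $v$ and omit it from the notation. Write $\approx$ for equality up to a factor $1+O(L^2/\nu)$. By Lemma 2.1(d), a given $T$ satisfies the constraint with probability
$$q_1=\frac{\mathrm b_\nu(b)\,\mathrm b_\nu(r-b)}{\mathrm b_{2\nu}(r)}\approx\frac2{\sqrt{\pi\nu}}\,e^{-\kappa^2/\nu}.$$
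Two sets with $|T\cap T'|=j=(1+\rho)\nu/2$ both satisfy it with probability
$$q_2=\frac1{\mathrm b_{2\nu}(r)}\sum_x\mathrm b_j(x)\,\mathrm b_{\nu-j}(b-x)^2\,\mathrm b_j(\kappa+x).$$

Suppose $|\rho|\le1/2$. Terms with $|x-j/2|>C'\sqrt{\nu L}$ contribute at most $2n^{-2C'^2}$ to the sum, which is negligible for a large constant $C'$. Put $u=x+(\kappa-j)/2$. By Lemma 2.1(d), each other term is
$$\approx\frac4{\pi^2j(\nu-j)}\exp\Big(-\frac{\kappa^2}j-\frac{4u^2}j-\frac{4\big((r-\nu)/2-u\big)^2}{\nu-j}\Big).$$
This is a Gaussian in $u$ of variance $\Theta(\nu)$. By Poisson summation, its sum equals its integral up to an exponentially small relative error. Integrating and dividing by $\mathrm b_{2\nu}(r)$ gives
$$q_2\approx\frac{2e^{-\kappa^2/j}}{\pi\sqrt{j(\nu-j)}},\qquad\frac{q_2}{q_1^2}\approx\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\kappa^2}\nu\cdot\frac\rho{1+\rho}\Big).$$

Let $\eta=\sum_v2\kappa_v^2/\nu\le32s^2L/\nu$. Since $\rho/(1+\rho)\le\rho$, the product of these ratios over $v$ is at most $(1+O(sL^2/\nu))\,e^{s\rho^2+\eta\rho}$. For $|\rho|>1/2$ we use instead $q_2/q_1^2\le1/q_1\le n$.

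For uniform independent $T,T'$, Lemma 2.1(a) gives $\mathbb Ee^{\lambda\rho}\le e^{\lambda^2/(2\nu)}$. By Cauchy–Schwarz and Lemma 2.1(b),
$$\frac{\mathbb EJ^2}{(\mathbb EJ)^2}\le\big(1+O(sL^2/\nu)\big)(1-4s/\nu)^{-1/4}e^{\eta^2/\nu}+2n^se^{-\nu/8}.$$
Both $sL^2/\nu$ and $\eta^2/\nu$ are $O(n^{-1/4})$, and $sL=o(\nu)$. Chebyshev's inequality completes the proof. □

We now construct the partition.

*Step 1: dominating groups.* Let $d=\lfloor n/2\rfloor$. A given player has degree $d$ with probability $\Theta(n^{-1/2})$. Two given players both have degree $d$ with probability
$$\tfrac12\big(\mathrm b_{n-2}(d-1)^2+\mathrm b_{n-2}(d)^2\big)=(1+o(1))\,\mathrm b_{n-1}(d)^2.$$
By Chebyshev's inequality, each $W_i$ w.h.p. contains $\Theta(\sqrt n)$ players of degree $d$.

Take the first $s/2$ of them in each $W_i$, and call the resulting set $S$. Distribute them in order among groups $S_{\beta e}$, with $\beta,e\in[0:m]$, so that each group receives $t$ players from each $W_i$.

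Condition on the edges inside $W_1$ and on the degrees of its players. This determines the groups' members in $W_1$. Their neighborhoods outside $W_1$ are independent uniform subsets of given sizes, w.h.p. of density $1/2+o(1)$. A given player outside $W_1$ thus misses a given group with probability at most $(1/2+o(1))^t\le n^{-2}$. The same holds for $W_2$. Since $n(m+1)^2=o(n^2)$, w.h.p. every player has a neighbor in every group.

*Step 2: the target simplex.* Let $\sigma=\lceil C_1\sqrt{\nu L}\rceil$ for a large constant $C_1$. Define integer points of $\mathbb R^m$ by
$$g_0=(\nu-\sigma,\dots,\nu-\sigma),\qquad g_e=g_0+2m\sigma\,\delta_e\quad(e\in[1:m]).$$
Their convex hull $\Sigma$ contains the cube $[\nu-\sigma,\nu+\sigma]^m$.

Put $S_\beta=\bigcup_eS_{\beta e}$. For $\alpha\in[1:m]$ we will take
$$H_\alpha=S_\alpha\cup T_\alpha\cup T'_\alpha,\qquad T_\alpha\subseteq B_\alpha,\quad T'_\alpha\subseteq B'_\alpha.$$
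All remaining players, including $S_0$, form $H_0$. Our aim is
$$|N(v)\cap H_\alpha|=g_e(\alpha)\qquad\text{for all }v\in S_{\beta e}\text{ and all }\alpha\ge1,\ \beta,\ e.\tag{5}$$

*Step 3: achieving (5).* Let $\mathcal F$ record the edges inside $W$, and the number of neighbors of each player of $W$ in each block. W.h.p. all these numbers are $\nu+O(\sqrt{\nu L})$. The record $\mathcal F$ determines the groups. Given $\mathcal F$, the neighborhoods of the players of $W$ in the blocks are independent uniform subsets of given sizes, and the edges inside $B$ are independent fair coins.

Fix $\alpha\ge1$. For $v\in S_{\beta e}$ put
$$y_v=g_e(\alpha)-|N(v)\cap S_\alpha|-\tfrac12|N(v)\cap(B_\alpha\cup B'_\alpha)|.$$
We have $|S_\alpha|=O(mL)=o(\sqrt\nu)$. Hence $y_v=O(m\sigma)$ for the $2t(m+1)$ players with $e=\alpha$, and $y_v=O(\sigma)$ for the others. Therefore
$$|y|^2=O(tm^3\sigma^2)=O(\nu^2/L^2).$$
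Lemma B.1 supplies $T_\alpha$. We choose it by a fixed rule from $\mathcal F$ and the edges between $S$ and $B_\alpha$.

The counts still required by (5) are the integers
$$b_v=g_e(\alpha)-|N(v)\cap(S_\alpha\cup T_\alpha)|.$$
They lie within $2\sqrt{sL}$ of $\frac12|N(v)\cap B'_\alpha|$. Given $\mathcal F$, they are independent of the edges between $S$ and $B'_\alpha$. Lemma B.2 supplies a $\nu$-set $T'_\alpha$ achieving them, which we again choose by a fixed rule. The probability that this fails for some $\alpha$ is $O(mn^{-1/4})=o(1)$.

*Step 4: the other players.* The partition depends only on $\mathcal F$ and the edges between $S$ and $B$. Condition on these. For $l\in W\setminus S$, the numbers of neighbors in $T_\alpha$ and $T'_\alpha$ are hypergeometric. For $l\in B$ they are binomial. By Lemma 2.1(a), w.h.p.
$$|N(l)\cap H_\alpha|=\nu+O(\sqrt{\nu L})\qquad\text{for all }l\notin S,\ \alpha\ge1.$$
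Also, w.h.p. $d/d_l=1+O(\sqrt{L/n})$ for all $l$. The implied constants here do not depend on $C_1$. For large $C_1$, the vector $d\cdot(w_l(1),\dots,w_l(m))$ therefore lies in the cube, and hence in $\Sigma$. For $l\in S_{\beta e}$ this vector equals $g_e$, by (5).

A share vector is determined by these $m$ coordinates. So each $K_\beta$ is an affine copy of $\Sigma$, and its $e$-th vertex is attained by every member of $S_{\beta e}\subseteq H_\beta$. By Step 1, every player observes every vertex of every $K_\beta$. Hence all classes are linked and (2) holds. □

### C. Proof of Theorem 5.1(ii) and (iii)

The following estimate is strong enough for a union bound over all choices of classes.

**Lemma C.1.** There is an absolute constant $C_0$ such that the following holds for large $n$. Let $2\le h\le n$ and $m\ge C_0\big((hL^2)^{1/3}+L\big)$, and let $r,h_1,\dots,h_m\in[h,2h)$ be integers. Let $X_1,\dots,X_r\in\mathbb R^m$ have independent entries $X_l(f)\sim\operatorname{Bin}(h_f,1/2)$. With probability at least $1-n^{-5h}$, some $X_l$ lies outside the cone of the others and has a coordinate $X_l(f)\notin\{0,h_f\}$.

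**Proof:** Multiply coordinate $f$ by $2/\sqrt{h_f}$, which preserves membership in cones. The vectors become $Y_l=u+Z_l$, where $u=(\sqrt{h_f})_f$. We have $0\le Y_l\le2u$ coordinatewise, and $Z_l$ satisfies the hypothesis of Lemma 2.1(c).

We bound four events, each by $n^{-6h}$ when $C_0$ is large. Call a set $R\subseteq[1:r]$ *small* if $|R|<18hL/m$. For $C_0\ge36$, this implies $|R|\le h/2$.

*Event 1: some $X_l$ has all its coordinates in $\{0,h_f\}$.* Its probability is at most $2h\,2^{-hm/2}\le n^{-6h}$.

*Event 2: there are $\ell=\lceil18hL/m\rceil$ disjoint pairs of nonzero proportional vectors.* A ray contains at most $2h$ possible nonzero values of $X_l$, and each has probability at most $2^{-m}$. The probability of the event is thus at most
$$(8h^32^{-m})^\ell\le2^{-m\ell/2}\le n^{-6h}.$$

*Event 3: some small $R$ has $\sum_{v\in R}|Z_v|^2>60hL$.* Lemma 2.1(b) gives $\mathbb Ee^{|Z_v|^2/4}\le2^{m/2}$. The probability of the event is at most $2^{2h}2^{9hL}e^{-15hL}\le n^{-6h}$.

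*Event 4: some small $R$ has $\sum_{v\in R}|Z_v|^2\le60hL$, and $\operatorname{cone}\{Y_v:v\in R\}$ contains all the $Y_l$.* Fix $R$ and condition on its vectors. Call $v\in R$ *long* if
$$|Z_v|^2>\Theta_0:=\min\{mh/4,\ m^2/(2^{13}L)\},$$
and *short* otherwise. The number of long indices is at most $60hL/\Theta_0$. This is at most $m/4$, because $m^3\ge C_0^3hL^2$ and $m\ge C_0L$.

Let $Q$ be the orthogonal projection onto the complement of the span of $u$ and the long $Z_v$. Its rank is at least $m/2$.

Suppose a further vector $Y=u+Z$ equals $\sum_{v\in R}\lambda_vY_v$ with $\lambda_v\ge0$. For short $v$ we have $|Z_v|\le|u|/2$, and so $\langle Y_v,u\rangle\ge|u|^2/2$. For long $v$ we have $\langle Y_v,u\rangle\ge0$. As $\langle Y,u\rangle\le2|u|^2$, the coefficients of the short indices sum to at most $4$. Applying $Q$ gives
$$|QZ|^2=\sum_{v\text{ short}}\lambda_v\langle QZ_v,Z\rangle.$$
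So either $|QZ|^2\le m/4$, or $\langle QZ_v,Z\rangle>m/16$ for some short $v$. By Lemma 2.1(b) and (c), this has probability at most
$$2e^{-c_0m}+|R|\,e^{-m^2/(512\Theta_0)}\le2e^{-c_0m}+n^{-15}\le n^{-14}.$$
At least $h/2$ independent vectors lie outside the index set $R$. Summing over $R$, Event 4 has probability at most $2^{2h}n^{-7h}\le n^{-6h}$.

Suppose now that none of the four events occurs. The vectors $Y_l$ are nonzero and generate a pointed cone. Choose a set $R$ with one index for each extreme ray, so that the corresponding vectors generate the cone.

If every extreme ray contained two of the vectors, then $R$ would be small, because Event 2 fails. Event 3 or Event 4 would then occur. Hence some extreme ray contains exactly one $Y_l$, and this vector is outside the cone of the others. It has a coordinate as required because Event 1 fails. Finally, $4n^{-6h}\le n^{-5h}$. □

**Part (ii).** W.h.p. the network is connected, so Theorem 4.2 applies. For each power of two $h\in[2,n]$, put
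$$m_h=\big\lceil C_0\big((hL^2)^{1/3}+L\big)\big\rceil.$$
We claim that w.h.p. every backward equivalence has fewer than $2m_h$ classes with sizes in $[h,2h)$.

Suppose it has $2m_h$ such classes. Call half of them rows and the other half columns. For a player $l$ in a row class $H_\beta$, let $X_l$ list its numbers of neighbors in the column classes. Thus $X_l$ is $d_l$ times a coordinate projection of $w_l$.

Suppose $X_l$ is outside the cone of the other vectors of $H_\beta$. Then $w_l$ is outside the convex hull of the other share vectors of $H_\beta$. By (2), $l$ is adjacent to every member of each column class linked to $\beta$. It is adjacent to no member of the other column classes. So the conclusion of Lemma C.1 fails for every row class.

For fixed disjoint sets, these $m_h$ failures depend on disjoint sets of edges and are independent. Their joint probability is at most $n^{-5hm_h}$. There are at most $n^{4hm_h}$ choices of the sets. Summing over $h$ proves the claim.

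The number of classes with at least two members is therefore at most
$$\sum_h\min\{n/h,\ 2m_h\}=O(n^{1/4}L^{1/2}),$$
where we split the geometric sums at $h=n^{3/4}L^{-1/2}$.

It remains to count singletons. By (2), a singleton is adjacent to both or to neither of any two players sharing a class. W.h.p., for every two players there are at least $n/3$ others adjacent to exactly one of them. So if $M<n$, at least $n/3$ players lie in non-singleton classes. These classes contain at least $n/9$ disjoint pairs of classmates.

Let $t=\lceil10L\rceil$. If there were $t$ singletons, we would obtain $t$ players and $t$ further disjoint pairs, with each of the $t$ players adjacent to both or neither member of each pair. The probability that such a configuration exists is at most $n^{3t}2^{-t^2}=o(1)$. □

**Part (iii).** By Corollary 4.3 and part (ii), w.h.p. a nontrivial equitable partition has at most $n^{1/3}$ classes. Let $H$ be its smallest class, of size $h\le n/2$. The ratios $|N(l)\cap H|/d_l$ then all lie in a set $\Lambda$ of at most $n^{1/3}$ fractions with denominators below $n$. There are $e^{o(n)}$ choices of $\Lambda$.

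Fix $H$ and $\Lambda$. Split $V\setminus H$ into sets $U,U'$ of size at least $n/5$, and condition on the edges inside $U$. The ratios of the players $l\in U$ are now independent.

Player $l$ has no neighbor in $H$ with probability $2^{-h}$. Otherwise, given its neighbors in $H$, each value in $\Lambda$ determines at most one possible number of neighbors in $U'$. That number is attained with probability $O(n^{-1/2})$. Hence the probability that suitable $H$ and $\Lambda$ exist is at most
$$\sum_{h=1}^{\lfloor n/2\rfloor}\binom nh\,e^{o(n)}\big(2^{-h}+O(n^{-1/6})\big)^{n/5}.$$
The terms with $h\le L$ sum to at most $e^{o(n)}(0.6)^{n/5}$. The remaining terms sum to at most $2^ne^{o(n)}\big(O(n^{-1/6})\big)^{n/5}$. Both bounds tend to zero. □
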